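# The exact price of sharing thresholds in the assignment of hidden parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage learning fixes the hidden parameters of a neural network and then fits the outer weights by least squares. Fang, Lin and Xu proposed a deterministic first stage in which all directions share one grid of thresholds, and argued that it improves on random assignment. We compare the two approaches at the level of sharp constants. For every Sobolev class on the unit ball of $\mathbb R^d$, a symmetric grid of shared thresholds needs asymptotically at least $d$ times as many logistic neurons as uniform random assignment, whatever the directions and the slope. Without symmetry the factor is $d/2$. Both factors are attained by a new interlaced scheme. We also determine the constant of random assignment for every sampling density on the hyperplanes that meet a convex body. In particular, the logarithmic oversampling in the known $L^2$ bounds for random logistic networks can be removed.

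## I. Introduction

A learning scheme can be no more accurate than its hypothesis space allows. For a feed-forward neural network (FNN) with $N$ hidden neurons, this space is

$$
\mathcal H(\Theta)=\operatorname{span}\{1,\ \phi_K(\alpha\cdot x-b):(\alpha,b)\in\Theta\},\qquad \Theta\subset\mathbb S^{d-1}\times\mathbb R,\quad |\Theta|=N, \tag{1}
$$

where $\phi_K(t)=\phi(Kt)$. Following [1], we call the pairs $(\alpha,b)$ *hidden parameters* and the outer weights *bright parameters*. A two-stage scheme chooses $\Theta$ before seeing the outputs, so that only a linear problem remains.

In *learning through random assignment of hidden parameters* (LtRaHP), the pairs are drawn independently [2]. Fang, Lin and Xu [1] introduced a deterministic counterpart, LtDaHP, based on Petrushev's ridge approximation theorem [3]. It takes $\Theta=A\times B$, where $A$ consists of $n$ minimal Riesz energy points and $B$ of $\ell$ equally spaced thresholds. For smoothness $r\le(d+1)/2$ and $n\asymp\ell^{d-1}$, they obtained the approximation order $N^{-r/d}$ and deduced an almost optimal learning rate.

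Later work has widened this result. Liu, Mao and Xu [4] treated well distributed ReLU$^k$ neurons. Li, Mao and Xu [5], Fu and Wang [6], and Bi and Deng [7] reached the order $N^{-r/d}$ at arbitrarily high smoothness with smooth activations. On the ball, each of these three papers uses a product of directions and shared univariate profiles. For independently sampled sigmoidal neurons, the best bound we know is $(N/\log N)^{-r/d}$, from [6]. All these estimates have unspecified constants, and they appear to favor deterministic grids.

We show that sharp constants reverse the comparison. Let $\omega_d$ be the volume of the unit ball $\mathbb B^d$, and put $u_d=2\omega_{d-1}/\omega_d$. Table I gives the asymptotically exact number of logistic neurons needed for the worst-case error $\lambda^{-r}$ on $\mathbb B^d$, for every $r>0$. The *price* is the ratio of this number to the dimension of an optimal linear space.

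**Table I.** Neurons needed for error $\lambda^{-r}$ on $\mathbb B^d$.

| Assignment | $N/\lambda^d$ | Price | $d=2$ | $d=3$ | $d=8$ |
|---|---|---|---|---|---|
| Best product with symmetric thresholds | $2d/(\pi\, d!)$ | $d\,u_d$ | 2.55 | 4.5 | 18.63 |
| Best product | $d/(\pi\, d!)$ | $d\,u_d/2$ | 1.27 | 2.25 | 9.31 |
| Random, uniform thresholds | $2/(\pi\, d!)$ | $u_d$ | 1.27 | 1.5 | 2.33 |
| Random, best sampling law | $\omega_d^2/(2\pi)^d$ | 1 | 1 | 1 | 1 |

The grid of [1] is subject to the first row. Thus no improvement of its directions, its splitting $N=n\ell$ or its slope can bring it closer than a factor $d$ to uniform random assignment.

Section II describes the schemes. Section III states the two theorems and relates them to earlier work. Section IV concludes, and the Appendix contains the proofs.

## II. FNN-Realizations of the Two Assignments

Throughout, $d\ge2$, $\gamma\in(1/2,1)$ is fixed, and $\phi(t)=1/(1+e^{-t})$. Since $\phi(t)+\phi(-t)=1$, the space (1) depends only on $K$ and on the unoriented hyperplanes $H_{\alpha,b}=\{x:\alpha\cdot x=b\}$.

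### A. Motivations

We call $A\times B$ a *product assignment*. Its thresholds are *symmetric* if $B=-B$ after at most one point is deleted. This includes the grid $b_k=-1/2+k/\ell$ of [1] and all its rescalings.

A product assignment meets two separate obstructions. A homogeneous polynomial that vanishes on $A$ produces a function orthogonal to every neuron, and this bounds $n$ from below. A radial function sees only the even parts of the profiles $\phi_K(t-b)$, and this bounds $\ell$ from below.

For radial functions the thresholds $b$ and $-b$ duplicate each other. Shifting the grid by a quarter of its spacing removes the duplication. The signs of the directions then matter, and they must be chosen so that aliased frequencies can be separated.

### B. Signed Fekete points on the sphere

Let $s\ge3$ be odd. Let $\mathcal P_s$ be the space of real homogeneous polynomials of degree $s$, restricted to $\mathbb S^{d-1}$. It has dimension $n=\binom{s+d-1}{d-1}$ and contains every odd polynomial of degree at most $s$.

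*Fekete points* $\alpha_1,\dots,\alpha_n$ maximize $|\det(p_i(\alpha_j))|$ for a basis $(p_i)$ of $\mathcal P_s$. They keep this property when some of them are replaced by their antipodes. Lemma 2 below shows that the signs can be chosen so that, for suitable weights,

$$
\sum_{j=1}^n w_jQ(\alpha_j)=0\ \text{ for all odd }Q\text{ of degree}\le s-2,\qquad \frac1{2n^2s^2}\le w_j\le n. \tag{2}
$$

We call such points *signed Fekete points*.

### C. The schemes

**Interlaced scheme.** The domain is $\mathbb B^d$ and a large number $\lambda$ is given.

*Stage 1:* Put $K=\lambda^\gamma$ and $T=1+1/\log\lambda$. Let $s$ be the least odd integer with $s\ge\lambda+2\lambda^{3/4}+1$, and let $A_\lambda$ be a set of signed Fekete points of degree $s$. Take $\Theta=A_\lambda\times B_\lambda$, where

$$
B_\lambda=\frac{2\pi}{\lambda}\Big(\mathbb Z+\frac14\Big)\cap[-T,T].
$$

*Stage 2:* Fit the bright parameters by least squares in $\mathcal H(\Theta)$.

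**Random scheme.** The domain is a convex body $X$ with the origin in its interior. We are given $N$ and a probability measure $\mu$ on the unoriented hyperplanes that meet $X$. We assume that $\mu$ has a density with respect to $d\alpha\,db$.

*Stage 1:* Put $K=N^{\gamma/d}$ and $T=1+1/\log N$. Draw $N$ independent hyperplanes $H_{\alpha_i,b_i}$ from $\mu$, and take $\Theta_N=\{(\alpha_i,Tb_i)\}_{i=1}^N$.

*Stage 2:* Fit the bright parameters by least squares in $\mathcal H(\Theta_N)$.

We write $\mu_X$ for the law of a hyperplane that has a uniform normal direction and passes through an independent uniform point of $X$. The idea of placing hyperplanes through random points of the domain appears in [2].

## III. Theoretical Assessment

### A. The price of an assignment

Fix $r>0$ and put $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. For real $t$ let

$$
\|f\|_{t}^2=(2\pi)^{-d}\int(1+|\xi|^2)^t|\hat f(\xi)|^2d\xi .
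$$

Let $W_2^r$ consist of the restrictions to $X$ of the functions with $\|f\|_r\le1$. The norm of $L^2(X)$ is written $\|\cdot\|$. The worst-case error of a hypothesis space is

$$
E(\mathcal H)=\sup_{f\in W_2^r}\inf_{g\in\mathcal H}\|f-g\|.
$$

No estimator with values in $\mathcal H$ has a smaller worst-case $L^2$ error, however many samples it uses.

By Weyl-type asymptotics [8], the least dimension of a linear space with error $\lambda^{-r}$ is asymptotic to

$$
\mathcal N(\lambda)=\omega_d|X|\,(\lambda/2\pi)^d .
$$

We therefore define

$$
\operatorname{price}(\Theta)=\frac{|\Theta|}{\mathcal N\big(E(\mathcal H(\Theta))^{-1/r}\big)}.
$$

The result of [8] explains this normalization and is not used in the proofs.

### B. Exact constants

The first theorem determines the best error of a product assignment for every splitting. Put

$$
\lambda(n,\ell)=\min\big\{((d-1)!\,n)^{1/(d-1)},\ \pi\ell\big\}.
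$$

**Theorem 1.** *Let $X=\mathbb B^d$ and $r>0$.*

*(i) Let $A\subset\mathbb S^{d-1}$ lie on at most $n$ lines through the origin. Let $V\subset L^2[-1,1]$ be a linear space whose even parts span, modulo constants, a space of dimension at most $\ell'$. Then $\mathcal H=\operatorname{span}\{1,v(\alpha\cdot x):\alpha\in A,\ v\in V\}$ satisfies*

$$
E(\mathcal H)\ge(1-o(1))\,\lambda(n,\ell')^{-r}
$$

*as $\lambda(n,\ell')\to\infty$, uniformly in $A$ and $V$.*

*(ii) As $\lambda\to\infty$, the interlaced scheme satisfies*

$$
|A_\lambda|\sim\frac{\lambda^{d-1}}{(d-1)!},\qquad |B_\lambda|\sim\frac\lambda\pi,\qquad E(\mathcal H(A_\lambda\times B_\lambda))\sim\lambda^{-r}.
$$

*(iii) Every sequence of product assignments with $N\to\infty$ and arbitrary slopes has $\liminf\operatorname{price}\ge d\,u_d/2$. If the thresholds are symmetric, then $\liminf\operatorname{price}\ge d\,u_d$. These bounds are attained by $A_\lambda\times B_\lambda$ and $A_\lambda\times(B_\lambda\cup-B_\lambda)$, respectively.*

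For the random scheme, let $\kappa(\mu)\in[1,\infty]$ be the least $\kappa$ with $\mu_X\le\kappa\mu$. Thus $\kappa(\mu)=\|d\mu_X/d\mu\|_\infty$ whenever this derivative exists.

**Theorem 2.** *For every $X$ and $\mu$ as in Section II-C and every $r>0$,*

$$
\operatorname{price}(\Theta_N)\longrightarrow\kappa(\mu)\qquad\text{in probability as }N\to\infty .
$$

On $\mathbb B^d$, the threshold of a $\mu_X$-distributed hyperplane has density $(\omega_{d-1}/\omega_d)(1-b^2)^{(d-1)/2}$. Uniform directions with uniform thresholds in $[-1,1]$ therefore give $\kappa(\mu)=u_d$. Table I follows from the two theorems and the identity

$$
\omega_{d-1}\omega_d=2(2\pi)^{d-1}/d!. \tag{3}
$$

### C. Remarks

*1) On the number of hidden neurons.* The splitting in [1] is specified only up to a constant. For symmetric thresholds, Theorem 1 shows that the optimal price requires $n\sim(\pi\ell/2)^{d-1}/(d-1)!$. Part (i) allows arbitrary profiles, so a change of activation cannot lower the price $d\,u_d/2$. The bound $d\,u_d$ holds for every activation with $\phi(t)+\phi(-t)$ constant almost everywhere, including the Heaviside function.

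*2) On the uncertainty of random assignment.* A concern in [1] is that a single random trial may fail. By Proposition 1 below, a single $\Theta_N$ serves all of $W_2^r$, except with probability $\exp(-N^c)$.

That proposition also applies to the densities of [6], which are bounded below on $\mathbb S^{d-1}\times[-R,R]$: take for $X$ any centered ball of radius less than $R$. It gives the $L^2$ order $N^{-r/d}$ without a logarithm. Our slope differs from that of [6], and [6] also bounds the outer weights polynomially and treats derivative norms, which we do not.

*3) On the sample size.* In the white noise model $dY=f\,dx+m^{-1/2}dW$, least squares in $\mathcal H$ has worst-case risk exactly $E(\mathcal H)^2+\dim\mathcal H/m$. For linearly independent neurons with limiting price $\kappa$, this is asymptotic to $\lambda^{-2r}+\kappa\mathcal N(\lambda)/m$, where $\lambda=E^{-1/r}$. In this model the price therefore multiplies the required sample size too.

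*4) On the origin of the methods.* Several ingredients come from tomography.

- The obstruction caused by few directions is due to Logan [9] in the plane. See [10] and [11, Ch. III] for higher dimensions.
- Planar interlaced sampling and the double-cone spectrum of the Radon transform are classical; see [12], [11]. The signing (2) provides interlacing in every dimension with asymptotically no additional directions.

Deconvolution of the activation, Poisson summation and Chebyshev truncation are also used in [6]. The lower bound in Theorem 2 is a dimension count in the spirit of Landau [13].

The upper bound in Theorem 2 rests on Lemma 4. Standard random sampling inequalities for $D$ frequencies use about $D\log D$ points [14]. Lemma 4 uses $(1+\varepsilon)D$ points and accepts a constant that is subexponential in the degree. The exponential decay of the logistic spectrum absorbs this constant. The log-determinant increments in its proof are familiar from online least squares [15].

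## IV. Conclusions

We have determined how far assignments with shared thresholds can be improved.

- With symmetric thresholds, the best choice needs asymptotically exactly $d$ times as many neurons as uniform random assignment.
- A quarter shift of the thresholds, together with signed Fekete directions, halves this number. No product assignment does better.
- Random assignment from a density $\mu$ has price exactly $\kappa(\mu)$.

**Remark 1.** The results are asymptotic with $d$ fixed, and the bright parameters are unrestricted. They concern the hypothesis space before any truncation of the output. They do not predict the outcome of regularized experiments of moderate size, such as those in [1].

**Remark 2.** For $d=2$, minimal Riesz energy points can replace the signed Fekete points. Indeed, the regular $s$-gon satisfies (2) with $w_j=1$, and (7) below follows from the discrete Parseval identity on the $2s$-gon. For $d\ge3$ our lower bounds apply to Riesz points, but we do not know whether these points attain them.

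## Appendix: Proofs of Theorems 1 and 2

Part A reduces both theorems to statements about functions orthogonal to all neurons. Parts B–D prove Theorem 1, and Parts E–G prove Theorem 2.

### A. Duality and the response function

In both schemes, $N\asymp\lambda^d$, $K\asymp\lambda^\gamma$ and $\tau:=T-1\asymp1/\log\lambda$, where for the random scheme $\lambda$ is specified in Parts F and G. Put

$$
\beta=\pi\lambda/K\asymp\lambda^{1-\gamma}.
$$

Every power of $\lambda$ is $e^{o(\beta)}$. A quantity is *negligible* if it is $O(e^{-a\beta})$ for every fixed $a$. Since $\gamma>1/2$, both $e^{-c\sqrt\lambda}$ and $e^{-cK\tau^2}$ are negligible. The positive constants $c,C$ do not depend on $\lambda$, and all estimates are uniform over the functions and points involved.

Extend $\psi\in L^2(X)$ by zero. Hilbert space duality gives

$$
E(\mathcal H)=\sup\{\|\psi\|_{-r}:\ \psi\perp\mathcal H,\ \|\psi\|=1\}. \tag{4}
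$$

Complex $\psi$ may be admitted, because both squared norms split into the contributions of the real and imaginary parts.

The Fourier transform of $\phi'$ is $\pi\sigma/\sinh\pi\sigma$. Hence

$$
\phi_K(t)=\frac12+\frac1\pi\int_0^\infty\Phi(\sigma)\sin(\sigma t)\,d\sigma,\qquad \Phi(\sigma)=\frac{\pi}{K\sinh(\pi\sigma/K)}. \tag{5}
$$

We have $K^{-1}e^{-\pi|\sigma|/K}\le|\Phi(\sigma)|\le1/|\sigma|$. For $|\sigma|\ge K$ we also have $|\Phi(\sigma)|\le CK^{-1}e^{-\pi|\sigma|/K}$.

For $\|\psi\|=1$ and $\int\psi=0$, define the *response*

$$
G(\alpha,b)=\int_X\psi(x)\phi_K(\alpha\cdot x-b)\,dx .
$$

It is a Schwartz function of $b$. With $\hat G$ denoting its Fourier transform in $b$,

$$
G(-\alpha,-b)=-G(\alpha,b),\qquad |G(\alpha,b)|\le Ce^{-K\operatorname{dist}(H_{\alpha,b},X)},\qquad \hat G(\alpha,\sigma)=i\Phi(\sigma)\hat\psi(\sigma\alpha). \tag{6}
$$

The last identity follows by transforming $\partial_bG$. If $\psi\perp\mathcal H(\Theta)$, then $\int\psi=0$ and $G$ vanishes on $\pm\Theta$.

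**Lemma 1.** *Suppose that $|\hat G(\alpha,\sigma)|\le e^{-\beta+o(\beta)}$ for all unit $\psi\perp\mathcal H(\Theta)$, all $\alpha$, and $e^{-\beta}\le\sigma\le\lambda-1$. Then $E(\mathcal H(\Theta))\le(1+o(1))\lambda^{-r}$.*

*Proof.* Fix $\varepsilon>0$. By (6) and the lower bound for $|\Phi|$, we have $|\hat\psi(\xi)|\le e^{-\varepsilon\beta+o(\beta)}$ for $e^{-\beta}\le|\xi|\le(1-\varepsilon)\lambda$. Also $|\hat\psi|\le C$ everywhere. So the ball $|\xi|\le(1-\varepsilon)\lambda$ contributes $o(\lambda^{-2r})$ to $\|\psi\|_{-r}^2$. Its complement contributes at most $((1-\varepsilon)\lambda)^{-2r}$. Apply (4) and let $\varepsilon\to0$. ∎

### B. Lower bounds for product assignments

*Proof of Theorem 1(i).* Jensen's inequality and (4) show that every nonzero $\psi\in H_0^1(\mathbb B^d)$ orthogonal to $\mathcal H$ gives

$$
E(\mathcal H)\ge\big(1+\|\nabla\psi\|^2/\|\psi\|^2\big)^{-r/2}.
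$$

We construct one such function for each term in $\lambda(n,\ell')$.

*Few directions.* Let $s=\lceil((d-1)!\,n)^{1/(d-1)}\rceil$. Since $\binom{s+d-1}{d-1}>n$, some nonzero homogeneous polynomial $P$ of degree $s$ vanishes on $A$. Put $q=\lceil\sqrt s\rceil$, $\nu=s+q+d/2$ and

$$
\psi=P(\partial)(1-|x|^2)_+^{s+q}.
$$

Then $\hat\psi(\xi)$ is a nonzero multiple of $P(\xi)|\xi|^{-\nu}J_\nu(|\xi|)$. It vanishes on each line $\mathbb R\alpha$ with $\alpha\in A$. By the Fourier slice theorem, $\psi\perp\mathcal H$.

The Weber–Schafheitlin formula [16, §13.41] gives, for integers $0\le p<\nu$,

$$
I_p:=\int_0^\infty J_\nu(t)^2t^{-2p-1}dt=\frac{(2p)!\,\Gamma(\nu-p)}{2^{2p+1}(p!)^2\,\Gamma(\nu+p+1)} .
$$

In polar coordinates we obtain

$$
\frac{\|\nabla\psi\|^2}{\|\psi\|^2}=\frac{I_{q-1}}{I_q}=\frac{2q}{2q-1}(\nu^2-q^2)=(1+o(1))s^2 .
$$

*Few profiles.* If $\psi$ is radial, its integral over $H_{\alpha,t}$ is even in $t$ and independent of $\alpha$. Orthogonality to $\mathcal H$ therefore imposes at most $\ell'+1$ linear conditions on radial functions. A nonzero combination of the first $\ell'+2$ radial Dirichlet eigenfunctions satisfies them. The $k$-th radial eigenvalue is the square of the $k$-th positive zero of $J_{d/2-1}$, and this zero is $\pi k+O(1)$. Thus $\|\nabla\psi\|\le(\pi\ell'+C)\|\psi\|$. ∎

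### C. Separating two polynomials on signed Fekete points

**Lemma 2.** *The signs of the Fekete points can be chosen so that (2) holds.*

*Proof.* The Lagrange polynomials of Fekete points are bounded by one on the sphere. Hence $\|P\|_\infty\le n\max_j|P(\alpha_j)|$ for $P\in\mathcal P_s$.

Fix $j$. Let $Q$ be odd of degree at most $s-2$, and put $\delta=\max_i|Q(\alpha_i)-\delta_{ij}|$. The polynomial $Q_1(\alpha)=Q(\alpha)(1-(\alpha\cdot\alpha_j)^2)$ belongs to $\mathcal P_s$ and has modulus at most $\delta$ at every node. So $\|Q_1\|_\infty\le n\delta$.

Along a great circle through $\alpha_j$, the second derivative of $Q_1$ at $\alpha_j$ equals $2Q(\alpha_j)$. Bernstein's inequality gives $2(1-\delta)\le s^2n\delta$, and so $\delta\ge1/(ns^2)$.

Let $Y\subset\mathbb R^n$ be the orthogonal complement of all the vectors $(Q(\alpha_i))_i$. We have shown that the projection of the $j$-th coordinate vector onto $Y$ has length at least $1/(ns^2)$. After normalization it is a unit vector $w^{(j)}\in Y$ with $w_j^{(j)}\ge1/(ns^2)$.

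Put $w=\sum_jt_jw^{(j)}$, with independent $t_j$ uniform in $[-1,1]$. Then $|w_j|\le n$. Conditioning on all the variables except $t_j$ shows that $|w_j|<1/(2n^2s^2)$ has probability at most $1/(2n)$. Some $w$ therefore avoids all $n$ of these events. Replace $\alpha_j$ by $\operatorname{sign}(w_j)\alpha_j$ and $w_j$ by $|w_j|$. Since $Q$ is odd, (2) follows. ∎

**Lemma 3.** *Let $\alpha_j$ be signed Fekete points of degree $s$. Let $F_1,F_2$ be complex polynomials of degrees at most $s_1,s_2\ge0$, where $s_1+s_2\le s-1$. Then*

$$
\|F_1\|_{L^\infty(\mathbb S^{d-1})}\le s^C\max_{j,\pm}|F_1(\pm\alpha_j)\pm F_2(\pm\alpha_j)|,
$$

*where the three signs agree and $C$ depends only on $d$.*

*Proof.* The odd part of $\operatorname{Re}(F_1\overline{F_2})$ has degree at most $s-2$. By (2), the cross terms cancel when we expand the squares:

$$
\sum_{j,\pm}w_j|F_1(\pm\alpha_j)\pm F_2(\pm\alpha_j)|^2=\sum_{j,\pm}w_j\big(|F_1(\pm\alpha_j)|^2+|F_2(\pm\alpha_j)|^2\big).
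$$

The odd part of $F_1$ lies in the complexification of $\mathcal P_s$. So does the product of its even part with $\alpha\cdot e$, for any unit vector $e$. Lagrange interpolation, evaluated at $\alpha=e$, gives

$$
\|F_1\|_\infty\le2n\max_{j,\pm}|F_1(\pm\alpha_j)|. \tag{7}
$$

The bounds on the weights in (2) complete the proof. ∎

### D. Completion of the proof of Theorem 1

*Proof of (ii).* The two cardinalities follow from the definitions, and the lower bound for $E$ follows from (i).

Let $\psi\perp\mathcal H(A_\lambda\times B_\lambda)$ have norm one, and let $e^{-\beta}\le\sigma\le\lambda-1$. Put $h=2\pi/\lambda$. Poisson summation gives

$$
h\sum_{b\in h(\mathbb Z\pm1/4)}G(\pm\alpha_j,b)e^{-i\sigma b}=\sum_{k\in\mathbb Z}(\pm i)^k\,\hat G(\pm\alpha_j,\sigma+k\lambda).
$$

On the left, the terms with $|b|\le T$ vanish, and the others have a negligible sum by (6). On the right, $|\sigma+k\lambda|\ge\lambda$ for $k\ne0,-1$, so these terms sum to $O(e^{-\beta})$. Hence

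$$
\hat G(\pm\alpha_j,\sigma)\mp i\hat G(\pm\alpha_j,\sigma-\lambda)=O(e^{-\beta}). \tag{8}
$$

For $|z|\le\lambda$ real and $y>0$, the $k$-th Chebyshev coefficient of $t\mapsto e^{-izt}$ has modulus at most $2e^{|z|\sinh y-ky}$. Take $y=\lambda^{-1/8}$, so that $|z|\sinh y\le|z|y+\lambda^{5/8}/5$. Truncation at degree $|z|+\lambda^{3/4}$ then has error $O(e^{-\lambda^{5/8}/2})$ on $[-1,1]$, which is negligible.

Insert this approximation, with $t=\alpha\cdot x$, into the last formula of (6). Both $|\Phi(\sigma)|$ and $|\Phi(\sigma-\lambda)|$ are at most $e^\beta$. So $\hat G(\cdot,\sigma)$ and $-i\hat G(\cdot,\sigma-\lambda)$ differ negligibly from polynomials $F_1$ and $F_2$ of degrees at most $\sigma+\lambda^{3/4}$ and $\lambda-\sigma+\lambda^{3/4}$.

These two degrees sum to at most $s-1$. Lemma 3 and (8) give $|\hat G(\alpha,\sigma)|\le e^{-\beta+o(\beta)}$ for every $\alpha$. Lemma 1 now applies. ∎

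*Proof of (iii).* Let $|A|=n$ and $|B|=\ell$. If $n$ or $\ell$ stays bounded along a subsequence, then (i), applied with larger values of $n$ and $\ell'$, bounds $E$ below by a positive constant. The price then tends to infinity. We may therefore assume $n,\ell\to\infty$.

Since $\lambda(n,\ell')^d\le\pi(d-1)!\,n\ell'$, part (i) and (3) give

$$
\operatorname{price}(A\times B)\ge(1-o(1))\,\frac{\ell}{\ell'}\cdot\frac{(2\pi)^d}{\pi(d-1)!\,\omega_d^2}=(1-o(1))\,\frac{\ell}{\ell'}\cdot\frac{d\,u_d}2 .
$$

We can always take $\ell'=\ell$. The even parts of $\phi_K(t-b)$ and $\phi_K(t+b)$ sum to one, so for symmetric thresholds we can take $\ell'=\lfloor\ell/2\rfloor+1$. This proves both lower bounds.

Part (ii) attains the first bound. Adding the thresholds $-B_\lambda$ doubles $N$ without increasing the error, and so attains the second. ∎

### E. Random sampling of trigonometric polynomials

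**Lemma 4.** *Let $\Gamma\subset\mathbb Z^d$ consist of $D\ge1$ points of norm at most $R$. Let $0<\varepsilon\le1$, and let $n\ge(1+\varepsilon)D$ and $1\le k\le R$ be integers. Draw $y_1,\dots,y_n$ independently and uniformly from $\mathbb R^d/(2\pi\mathbb Z)^d$. With probability at least*

$$
1-2k^d\exp\big(-\varepsilon^2n/(128k^{2d})\big),
$$

*every trigonometric polynomial $P$ with spectrum in $\Gamma$ satisfies*

$$
\|P\|_\infty\le\exp\big(C_d\,\varepsilon^{-1}(R/k+\log n)\big)\max_i|P(y_i)| .
$$

*Proof.* Let $v(y)=D^{-1/2}(e^{i\nu\cdot y})_{\nu\in\Gamma}$, which is a unit vector. For a number $M>1$ to be chosen, put $a=\log(1+M)$ and

$$
S_i=I+M\sum_{j\le i}v(y_j)v(y_j)^*,\qquad \Delta_i(y)=\log\big(1+Mv(y)^*S_i^{-1}v(y)\big).
$$

The functions $\Delta_i$ take values in $[0,a]$ and decrease with $i$. The rank-one determinant formula gives

$$
\sum_{i=1}^n\Delta_{i-1}(y_i)=\log\det S_n\le D(a+\log n). \tag{9}
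$$

*Step 1: the sum (9) is spread evenly over the torus.* Divide the torus into $k^d$ congruent cubes $Q$, and put $Z_Q=\sum_i\mathbf 1_Q(y_i)\Delta_{i-1}(y_i)$. A common translation of all the points leaves the increments unchanged. Hence $\mathbf EZ_Q\le k^{-d}D(a+\log n)$.

Deleting one point removes its increment, which is at most $a$. It leaves the earlier increments unchanged and can only increase the later ones. Their total increase is at most $a$, because the final determinant does not increase. So deleting a point changes $Z_Q$ by at most $a$, and replacing a point changes it by at most $2a$.

Put $t=\varepsilon na/(8k^d)$, and let $dy$ be normalized Haar measure. By the inequalities of McDiarmid and Azuma [17], respectively, each of the events

$$
Z_Q>\mathbf EZ_Q+t,\qquad\sum_i\int_Q\Delta_{i-1}\,dy>Z_Q+t
$$

has probability at most $\exp(-t^2/(2na^2))$. Now use $\Delta_n\le\Delta_{i-1}$ and $D/n\le1-\varepsilon/2$. With the stated probability, every cube satisfies

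$$
\operatorname{avg}_Q\Delta_n\le(1-\varepsilon/4)a+\log n. \tag{10}
$$

*Step 2: a polynomial that is small on the sample is small in geometric mean on every cube.* Suppose that $\|P\|_\infty=1$ and $\max_i|P(y_i)|^2\le1/M$. Write $P(y)=u^*v(y)$. Then $|u|^2\le D$ and $u^*S_nu\le2n$. The Cauchy–Schwarz inequality gives $|P(y)|^2\le2n\,v(y)^*S_n^{-1}v(y)$. Therefore $\Delta_n\ge a+2\log|P|-\log(2n)$, and (10) yields

$$
\operatorname{avg}_Q\log\frac1{|P|}\ge\frac{\varepsilon a}8-\log(2n)\qquad\text{for every }Q. \tag{11}
$$

*Step 3: this is impossible near a maximum.* Choose $y_0$ with $|P(y_0)|=1$. For a unit vector $\theta$, the function $f(z)=P(y_0+z\theta)$ has exponential type at most $R$ and is bounded by one on $\mathbb R$. Bernstein's inequality gives $|f^{(j)}(0)|\le R^j$. With $\eta=1/(4R)$, it follows that $|f(i\eta)|\ge2-e^{1/4}>1/2$.

The function $e^{iRz}f(z)$ is bounded in the upper half-plane. The Poisson inequality for the logarithm of its modulus gives

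$$
\int_{\mathbb R}\frac{\eta}{x^2+\eta^2}\log\frac1{|f(x)|}\,dx\le\pi\Big(\frac14+\log2\Big).
$$

For $\rho=2\pi\sqrt d/k\ge\eta$ this implies $\int_0^\rho\log(1/|f|)\le CR\rho^2$. Integrate in polar coordinates about $y_0$. The cube containing $y_0$ then satisfies $\operatorname{avg}_Q\log(1/|P|)\le C_dR/k$.

This contradicts (11) if $\log M=C_d'\varepsilon^{-1}(R/k+\log n)$ with $C_d'$ large enough. For this $M$ we conclude that $\max_i|P(y_i)|\ge M^{-1/2}\|P\|_\infty$. ∎

### F. The upper bound in Theorem 2

If $\mu_X\le\kappa\mu$, the dilated hyperplanes of the random scheme have a law that dominates $\kappa^{-1}\mu_{TX}$. The upper bound therefore follows from the next statement.

**Proposition 1.** *Fix $\kappa<\infty$ and $0<\varepsilon\le1$, and take $K,T$ as in the random scheme. Let $\Theta$ consist of $N$ independent hyperplanes whose common law dominates $\kappa^{-1}\mu_{TX}$. Define $\lambda$ by $N=(1+3\varepsilon)\kappa\mathcal N(\lambda)$. For large $N$, with probability at least $1-\exp(-N^c)$,*

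$$
E(\mathcal H(\Theta))\le(1+o(1))\lambda^{-r}.
$$

*Proof.* We show that near each hyperplane the response is almost a trigonometric polynomial with fewer frequencies than there are sample points.

*Step 1: local coordinates.* Fix $(\alpha_0,b_0)$ with $\operatorname{dist}(H_{\alpha_0,b_0},X)\le\tau^2$. Rotate so that $\alpha_0=e_d$, and write $x=(x',x_d)$. Put $L=\beta\tau^{-d-1}$, so that $L/\sqrt\lambda\le\lambda^{-c}$. For $y\in\mathcal Q=[-L,L]^d$ let

$$
\alpha(y)=\Big(y'/\lambda,\sqrt{1-|y'|^2/\lambda^2}\Big),\qquad b(y)=b_0+y_d/\lambda .
$$

Let $X_0=\{x\in X:|x_d-b_0|\le\tau^2\}$, a nonempty convex set. Choose $c_0>0$ with $c_0\mathbb B^d\subset X$. Let $Y\subset\mathbb R^{d-1}$ be the $(c_0\tau/2)$-neighborhood of the projection of $X_0$. Then $Y$ is convex and $|Y|\ge c\tau^{d-1}$. Define

$$
S=\{t(z,-1):z\in Y,\ |t|\le1\},\qquad D_0=(L/\pi)^d|S|=(L/\pi)^d\,\frac{2|Y|}d\ge\lambda^c .
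$$

*Step 2: the number of sample points.* By convexity, $TX$ contains the $c_0\tau$-neighborhood of $X$. For $y\in\mathcal Q$, a point of $H_{\alpha(y),b(y)}$ lying above $Y$ has last coordinate $b_0+O(L/\lambda)$, and hence belongs to $TX$. So this hyperplane cuts $TX$ in a section of area at least $|Y|$.

Counting both orientations, the density of $\mu_{TX}$ in the coordinates $y$ is therefore at least

$$
\frac{2|Y|}{d\,\omega_d\,T^d|X|\,\lambda^d}\qquad\text{on }\mathcal Q .
$$

Write the sampling law as a mixture whose first component is uniform on $\mathcal Q$, with $\kappa^{-1}$ times this density. The expected number of draws from that component is $(1+3\varepsilon)T^{-d}D_0$. By Chernoff's inequality, except with probability $e^{-cD_0}$, we obtain $n=\lceil(1+2\varepsilon)D_0\rceil$ independent uniform points $y_i\in\mathcal Q$ whose hyperplanes belong to $\Theta$.

*Step 3: the local spectrum.* Let $\psi\perp\mathcal H(\Theta)$ have norm one, and put $g(y)=G(\alpha(y),b(y))$. We claim that on $\mathcal Q$

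$$
g=F+O(e^{-\beta}),\qquad F(y)=\int e^{i\eta\cdot y}d\varrho(\eta), \tag{12}
$$

where $\varrho$ has total variation at most $e^{C\beta}$ and is supported within distance $\lambda^{-c}$ of $S$.

The set $X\setminus X_0$ contributes a constant to $g$, up to the negligible error $Ce^{-K\tau^2/2}$. On $X_0$ use (5), with the integral restricted to $e^{-\beta}\le\sigma\le\lambda$. The error is $O(e^{-\beta})$, and the remaining integral of $\Phi$ is $O(\beta)$. It thus suffices to treat the exponentials $e^{i\sigma(\alpha(y)\cdot x-b(y))}$ with $x\in X_0$ and $|\sigma|\le\lambda$. Their phases are

$$
\sigma(x_d-b_0)+\frac\sigma\lambda(x'\cdot y'-y_d)+\sigma x_d\Big(\sqrt{1-|y'|^2/\lambda^2}-1\Big).
$$

The second term is linear in $y$, with frequency in $S$.

In the third term substitute $y_j=\sqrt\lambda\arcsin z_j$ for $j<d$. The corresponding exponential factor becomes holomorphic and uniformly bounded on the polydisc $|z_j|\le1/2$. On $\mathcal Q$ we have $|z_j|\le\lambda^{-c}$. So its Taylor polynomial of total degree $q=\lceil\beta\rceil$ has error at most $(C\lambda^{-c})^q$ there, which is negligible.

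With $z_j=\sin(y_j/\sqrt\lambda)$, this Taylor polynomial is a sum of exponentials. Their frequencies have norm at most $q/\sqrt\lambda\le\lambda^{-c}$, and their coefficients have total modulus at most $C^q$. This proves (12).

*Step 4: periodization.* Put $p=\lceil\beta/\tau\rceil$ and

$$
W(y)=\prod_{j=1}^d\Big(\frac{\sin(ey_j/L)}{ey_j/L}\Big)^{p},\qquad P(y)=\sum_{\nu\in\mathbb Z^d}(FW)(y+2L\nu).
$$

On $\mathcal Q$ we have $|P-FW|\le Ce^{C\beta-p}$, which is negligible. Also $|W|\le1$ everywhere, and $W\ge1/2$ for $|y|\le1$, because $p/L^2\to0$.

The spectrum of $W$ has radius $O(p/L)=O(\tau^d)$. Hence $P$ is a trigonometric polynomial whose frequencies lie in $(\pi/L)\mathbb Z^d$ and within distance $C\tau^d$ of $S$. This set of frequencies does not depend on $\psi$.

The set $S$ is a union of two convex sets of bounded diameter. By Steiner's formula, its $2C\tau^d$-neighborhood has volume $|S|+O(\tau^d)=(1+o(1))|S|$. The lattice spacing is $o(\tau^d)$. So the number of frequencies is $D\le(1+o(1))D_0$.

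*Step 5: conclusion.* Rescale $\mathcal Q$ to the standard torus, and apply Lemma 4 with $R=CL$ and $k=\lceil\tau^{-d-2}\rceil$. The failure probability is at most $\exp(-\lambda^c)$, and $R/k+\log n=o(\beta)$.

Since $g(y_i)=0$, we have $|P(y_i)|\le Ce^{-\beta}$. Therefore $\|P\|_\infty\le e^{-\beta+o(\beta)}$, and the same bound holds for $|g(y)|$ when $|y|\le1$.

The pairs $(\alpha,b)$ with $\operatorname{dist}(H_{\alpha,b},X)\le\tau^2$ are covered by $O(\lambda^d)$ such neighborhoods. Take a union bound over them, and use the decay in (6) for the other pairs. We obtain $\int|G(\alpha,b)|\,db\le e^{-\beta+o(\beta)}$ for all $\alpha$ and $\psi$. Lemma 1 finishes the proof. ∎

### G. The lower bound in Theorem 2

We measure the distance between unoriented hyperplanes by $\min_\pm|(\alpha,b)\pm(\alpha',b')|$. We use compactly supported cutoffs of Gevrey order two, that is, with $|\partial^j\chi|\le C^{|j|+1}(|j|!)^2$ for all multi-indices $j$. Integration by parts gives $|\hat\chi(\xi)|\le Ce^{-c\sqrt{|\xi|}}$ for such functions.

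The bright parameters are unrestricted, so (4) requires exact orthogonality. The next lemma lets us correct a function that is only nearly orthogonal.

**Lemma 5.** *Fix $0<\theta<1$. Suppose that the hyperplanes $H_{\alpha_i,b_i}$ meet $(1-\theta)X$ and have mutual distances at least $\theta/\lambda$. Then, for large $\lambda$, every $f=\sum_ia_i\phi_K(\alpha_i\cdot x-b_i)$ satisfies $|a|\le e^{C\beta}\|f\|$, where $|a|$ is the Euclidean norm.*

*Proof.* Fix a nonzero Gevrey function $\zeta\ge0$ supported in $[1,2]$. Put $\Lambda=A_0\lambda$, with a constant $A_0$ to be chosen, and let

$$
g(t)=\frac1\pi\int\zeta(\sigma)\sin(\sigma t)\,d\sigma,\qquad g_i(x)=g(\Lambda(\alpha_i\cdot x-b_i)).
$$

Choose a smooth function $0\le\chi\le1$, supported in the interior of $X$ and equal to one near $(1-\theta)X$. Then $\int\chi g_i^2\ge c/\Lambda$.

Let $\rho_{ij}$ be the distance between two of the hyperplanes. We claim that

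$$
\Big|\int\chi g_ig_j\Big|\le C\Lambda^{-1}(\Lambda\rho_{ij})^{-d-1}\qquad(i\ne j), \tag{13}
$$

with $C$ independent of $A_0$. Orient the two hyperplanes so that $\alpha_i\cdot\alpha_j\ge0$, and let $R_X=\max_X|x|$.

If $|b_i-b_j|\ge2R_X|\alpha_i-\alpha_j|$, the two affine functions differ by at least $c\rho_{ij}$ throughout $X$. The rapid decay of $g$ gives $|g_ig_j|\le C(\Lambda\rho_{ij})^{-d-1}(|g_i|+|g_j|)$ there, and (13) follows.

Otherwise $|\alpha_i-\alpha_j|\ge c\rho_{ij}$. For $1\le|\sigma|,|\sigma'|\le2$ we then have $|\sigma\alpha_i-\sigma'\alpha_j|\ge c(|\sigma-\sigma'|+\rho_{ij})$. The left side of (13) is at most

$$
C\iint_{1\le|\sigma|,|\sigma'|\le2}|\hat\chi(\Lambda(\sigma\alpha_i-\sigma'\alpha_j))|\,d\sigma\,d\sigma',
$$

and the rapid decay of $\hat\chi$ gives (13) again.

The space of hyperplanes has dimension $d$, so separation implies $\sum_{j\ne i}(\Lambda\rho_{ij})^{-d-1}\le C(A_0\theta)^{-d-1}$. For large $A_0$, diagonal dominance yields

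$$
\int\chi\Big|\sum_ia_ig_i\Big|^2\ge c|a|^2/\Lambda. \tag{14}
$$

Define a kernel $\Psi$ by $\hat\Psi(\xi)=\zeta(|\xi|/\Lambda)/\Phi(|\xi|)$. Regard $f$ as a function on $\mathbb R^d$. By (5), $\Psi*f=\Lambda\sum_ia_ig_i$. Moreover,

$$
\hat\Psi(\Lambda\xi)=\frac K\pi\,\zeta(|\xi|)\sinh(A_0\beta|\xi|).
$$

The last factor extends holomorphically to a fixed complex neighborhood of the shell $1\le|\xi|\le2$, where it is bounded by $e^{C\beta}$. By Cauchy's estimates, $e^{-C\beta}\hat\Psi(\Lambda\,\cdot)$ satisfies uniform Gevrey bounds. Hence $|\Psi(x)|\le e^{C\beta}e^{-c\sqrt{\Lambda|x|}}$.

It follows that $\|\Psi\|_{L^1}\le e^{C\beta}$, and that the integral of $|\Psi|$ outside any fixed ball about the origin is negligible. There are $O(\lambda^d)$ neurons, so $|f|\le C\lambda^{d/2}|a|$ on $\mathbb R^d$. On the support of $\chi$, the values of $f$ outside $X$ therefore contribute a negligible multiple of $|a|$ to $\Psi*f$. Young's inequality and (14) give $c\Lambda^{1/2}|a|\le e^{C\beta}\|f\|+o(1)|a|$. ∎

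*Proof of the lower bound in Theorem 2.* Fix a finite $\kappa'$ with $0<\kappa'<\kappa(\mu)$, and define $\lambda$ by $N=\kappa'\mathcal N(\lambda)$. By regularity of measures, there are a compact set $O$ of hyperplanes and $\eta>0$ such that

$$
\mu_X(O)>\kappa'\mu(O_{3\eta}), \tag{15}
$$

where $O_t$ is the open $t$-neighborhood of $O$. Let $\varepsilon>0$ be small.

*Step 1: a space of test functions.* Choose finitely many disjoint closed cubes $Q$ in the interior of $X$, with centers $x_Q$, a common small side $h$, and total volume at least $(1-\varepsilon)|X|$. Choose Gevrey cutoffs $\chi_Q$ equal to one on $Q$. We take their supports disjoint, contained in $X$, and within distance $\eta/4$ of the points $x_Q$.

Let $H(x,\xi)$ be the hyperplane through $x$ with normal $\xi$. Define

$$
U=\operatorname{span}\Big\{\chi_Q(x)e^{i\xi\cdot x}:\ \xi\in\tfrac{2\pi}h\mathbb Z^d,\ \ \varepsilon\lambda<|\xi|<\lambda,\ \ H(x_Q,\xi)\in O_\eta\Big\}.
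$$

The exponentials are orthogonal on each cube. So $\|u\|$ is at least $h^{d/2}$ times the Euclidean norm of the coefficients of $u\in U$.

If $x\in Q$ and $H(x,\xi)\in O$, then $H(x_Q,\xi)\in O_\eta$. Counting lattice points in dilates of open sets gives, for large $\lambda$,

$$
\dim U\ge(\mu_X(O)-3\varepsilon)\,\mathcal N(\lambda). \tag{16}
$$

The $L^2$ norm of $\hat u$ outside the ball of radius $(1+\varepsilon)\lambda$ is a negligible multiple of $\|u\|$. Hence

$$
\|u\|_{-r}\ge(1-o(1))\,((1+\varepsilon)\lambda)^{-r}\|u\|\qquad(u\in U). \tag{17}
$$

*Step 2: neurons outside $O_{2\eta}$ are nearly orthogonal to $U$.* Let $H_{\alpha,b}\notin O_{2\eta}$, and consider a generator $\chi_Qe^{i\xi\cdot x}$ of $U$.

If $|\alpha\cdot x_Q-b|\ge\eta/2$, the neuron is within $e^{-K\eta/4}$ of a constant on the support of $\chi_Q$. The integral $\hat\chi_Q(-\xi)$ of the generator is negligible, and therefore so is the inner product.

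Otherwise the lines $\mathbb R\alpha$ and $\mathbb R\xi$ make an angle of at least $c\eta$, since $H_{\alpha,b}$ is at distance at least $\eta$ from $H(x_Q,\xi)$. Then $|\sigma\alpha-\xi|\ge c(\lambda+|\sigma|)$ for all real $\sigma$. By the Fourier slice theorem, the integrals of the generator over the hyperplanes normal to $\alpha$ are uniformly negligible. The inner product is again negligible.

Since $\dim U=O(\lambda^d)$, the inner product of this neuron with any $u\in U$ is a negligible multiple of $\|u\|$.

*Step 3: most of these neurons satisfy Lemma 5.* Call a hyperplane of $\Theta_N$ *exceptional* if it misses $(1-\theta)X$ or lies within distance $\theta/\lambda$ of another one. Let $p$ be the density of $\mu$. Dilation by $T$ does not decrease distances. By Lebesgue's differentiation theorem and dominated convergence, the upper limit of the probability that a given hyperplane is exceptional is at most

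$$
\mu\{H:H\cap(1-2\theta)X=\emptyset\}+\int\min(1,C\theta^dp)\,d\mu .
$$

Both terms tend to zero with $\theta$, because the supporting hyperplanes of $X$ form a null set. Fix $\theta$ so that their sum is below $\varepsilon^2$.

By Markov's inequality and the law of large numbers, the following two statements hold with probability at least $1-\varepsilon-o(1)$:

- At most $\varepsilon N$ hyperplanes are exceptional.
- At most $(\mu(O_{3\eta})+\varepsilon)N$ hyperplanes of $\Theta_N$ lie in $O_{2\eta}$.

*Step 4: exact orthogonality.* Work on this event. Call a neuron *good* if its hyperplane is neither exceptional nor in $O_{2\eta}$. Let $\Pi$ be the orthogonal projection of $L^2(X)$ onto the span of the good neurons. By Step 2 and Lemma 5, $\|\Pi u\|$ is a negligible multiple of $\|u\|$ for $u\in U$.

There are at most $(\mu(O_{3\eta})+2\varepsilon)\kappa'\mathcal N(\lambda)$ other neurons. By (15) and (16), this is less than $\dim U-1$ when $\varepsilon$ is small and $\lambda$ is large. So there is a nonzero $u\in U$ for which $\psi=u-\Pi u$ is orthogonal to these neurons and to the constants.

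Then $\psi\perp\mathcal H(\Theta_N)$, $\|\psi\|\le\|u\|$ and $\|\psi\|_{-r}\ge\|u\|_{-r}-\|\Pi u\|$. By (4) and (17),

$$
\operatorname{price}(\Theta_N)\ge(1-o(1))(1+\varepsilon)^{-d}\kappa'
$$

with probability at least $1-\varepsilon-o(1)$. Let $\varepsilon\to0$ and $\kappa'\uparrow\kappa(\mu)$. Together with Proposition 1, this proves Theorem 2. ∎
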